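# Optimal tolerances for integer feasibility and the limits of the weak Edmonds-Johnson property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonomo, Oriolo, Snels and Stauffer showed that, if every row of an integral matrix $A$ has $\ell_1$-norm at most 2, then a bounded system $b_1\le Ax\le b_2$ with integral data has an integer solution as soon as it survives one round of Chvátal-Gomory cuts. For an arbitrary integral matrix, the same hypothesis and plain rounding give an integer point that violates each row $a$ by at most $\lfloor(\|a\|_1-1)/2\rfloor$. We prove that this bound is optimal for *every* vector $a$ with at least three non-zero entries and greatest common divisor 1. Even if all rows are copies of $a$ and the $n$ variables have constant range, lowering the violation by one unit is NP-hard, and guaranteeing it takes $\Omega(n)$ rounds of Chvátal-Gomory or split cuts. Rows with two non-zero entries, of coprime absolute values $p<q$, have a different threshold. Suppose that they are mixed with longer rows that are allowed a large constant violation, and that the variables have polynomially bounded range. Then the least violation achievable in polynomial time is $\lfloor q/2\rfloor$, unless P = NP.

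**Keywords:** weak Edmonds-Johnson property, integer feasibility, rounding, split rank, promise constraint satisfaction

## 1 Introduction

Given an integral matrix $A$ without zero rows and integral vectors $d_1,d_2,b_1,b_2$, let

$$P=\{x\in\mathbb R^n:\ d_1\le x\le d_2,\ b_1\le Ax\le b_2\}.\tag{1}$$

The *pattern* of a row is the vector $a=(a_1,\dots,a_s)$ of its non-zero entries, up to order, and $\|a\|$ is its $\ell_1$-norm. A pattern is *primitive* if its entries have greatest common divisor 1, and *long* if $s\ge3$. A point satisfies a row with *tolerance* $v$ if it violates neither of its two sides by more than $v$.

A *Chvátal-Gomory cut* (CG-cut) is an inequality $cx\le\lfloor\delta\rfloor$, where $c$ is integral and $cx\le\delta$ is valid for $P$. Adding all of them to $P$ gives the closure $P'$. The *split closure* $P^{(1)}$ [11] is the intersection, over all integral $c$ and $c_0$, of the sets $\operatorname{conv}\{x\in P: cx\le c_0\text{ or }cx\ge c_0+1\}$. It is contained in $P'$, and we write $P^{(t)}$ for its $t$-th iterate.

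The matrix $A$ has the Edmonds-Johnson property if $P'$ is always the integer hull of $P$ (see [14], and [12] for recent progress). Bonomo, Oriolo, Snels and Stauffer [6] introduced the *weak* Edmonds-Johnson property, which only asks that $P$ contain an integer point whenever $P'\neq\emptyset$. They proved it for all matrices whose rows satisfy $\|a\|\le2$. Such systems arise from clique covers of claw-free perfect graphs, and polynomial algorithms for them are due to Schrijver [20] and Peis [18].

Rows of norm 3 already encode 3-SAT, so an extension of this theorem to all matrices has to give up exact feasibility. There is a simple extension of this kind. If $P'\ne\emptyset$, then rounding a suitable point of $P$ satisfies every row with tolerance

$$\tau(a)=\left\lfloor\frac{\|a\|-1}{2}\right\rfloor ,$$

and $\tau(a)=0$ precisely for the rows considered in [6]. We ask whether more rounds of cuts, or any efficient algorithm, can reduce $\tau(a)$ for some pattern $a$.

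The closest earlier result is the theorem of Austrin, Guruswami and Håstad [3] that "$(2+\varepsilon)$-SAT is NP-hard". In our language, it says that tolerance $\tau(a)-1$ is NP-hard to achieve for 0/1 variables and rows with $2g+1$ entries $\pm1$, all sign choices being allowed. It has been extended to symmetric Boolean constraints [13] and to disjunctions of unary conditions over larger domains [8], within the theory of promise constraint satisfaction [5]. Linear lower bounds on the Chvátal-Gomory rank of unsatisfiable formulas are proved in [10], and algorithms for integer programs that may violate constraints slightly are studied in [9].

As far as we know, the optimal tolerance has not been determined for general coefficients. It cannot be read off from the Boolean case. For $a=(1,1,100)$ and 0/1 variables, tolerance 2 is trivial to achieve, whereas $\tau(a)=50$.

We show that $\tau(a)$ is optimal for every long primitive pattern, even when it is the only pattern in the matrix. The variables in our examples have a range that is constant but depends on $a$, so our result does not contain the Boolean theorem of [3]. The main step is an arithmetic statement: a rounding rule that beats $\tau(a)$ is close to a linear function, and every non-zero coefficient of that function is bounded away from zero.

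The paper is organized as follows. In Section 2.1 we derive the tolerance $\tau(a)$. In Section 2.2 we consider the patterns $(\pm p,\pm q)$, for one coprime pair $p<q$, and achieve tolerance $\lfloor q/2\rfloor$ in pseudo-polynomial time, at the price of a larger constant tolerance on the other rows. Sections 3.1 and 3.2 contain the arithmetic statement. We deduce NP-hardness in Section 3.3, and a linear lower bound on the number of rounds of split cuts in Section 3.4. In Section 3.5 we conclude that both tolerances are optimal in their respective settings.

## 2 Integer solutions within a tolerance

Throughout this section $H=\mathbb Z+\frac12$.

### 2.1 A weak Edmonds-Johnson property for arbitrary matrices

We round a fractional point that has no coordinate in $H$. This idea is standard (see [3, 7]), and we include the proof for completeness.

**Theorem 1.** *If $P'\neq\emptyset$, then one can find in polynomial time an integer point $z$ with $d_1\le z\le d_2$ that satisfies each row with tolerance $\tau(a)$, where $a$ is the pattern of the row.*

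*Proof.* The projection of $P$ on each variable contains an integer, as otherwise the CG-cuts that round its two ends would be contradictory. Take $x^0\in P$. If $x^0_j\in H$, the projection on $x_j$ is therefore not a single point, and linear programming gives $x^j\in P$ with $x^j_j\ne x^0_j$. For the other indices let $x^j=x^0$.

For $0<\varepsilon\le\frac12$ the point $x=x^0+\sum_j\varepsilon^j(x^j-x^0)$ lies in $P$. Its coordinates are polynomials in $\varepsilon$, and those with constant term in $H$ are not constant. Hence, for a small enough $\varepsilon$ of polynomial encoding length, no coordinate of $x$ is in $H$. The nearest integer point $z$ respects the bounds and has $\|z-x\|_\infty<\frac12$. Its violation of a row is an integer smaller than $\|a\|/2$. ∎

### 2.2 A better rounding for rows with two non-zero entries

A bounded integer system in which all rows have at most two variables can be solved exactly, in time polynomial in its size and in $U=\|d_2-d_1\|_\infty$ [15, 4]. Part of this advantage survives when long rows are present. The analysis uses a limit of the kind studied by Odlyzko and Wilf [17] for the Josephus problem.

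**Lemma 1.** *Let $0<p<q$ be integers. There is an odd non-decreasing function $\psi:H\to\mathbb R$ such that $|\psi(h)-h|\le\frac{p}{2(q-p)}$ for all $h$, and*

$$ph+qh'<p/2\quad\Longrightarrow\quad p\psi(h)+q\psi(h')\le0 .$$

*Proof.* Let $R(h)$ be the element of $H$ nearest to $qh/p$, with ties broken away from zero. Then $R$ is odd and non-decreasing. The terms of index $i$ and $i+1$ of the sequence $(p/q)^iR^i(h)$ differ by at most $\frac12(p/q)^{i+1}$. So the sequence has a limit $\psi(h)$ within $\frac p{2(q-p)}$ of $h$. The function $\psi$ is odd and non-decreasing, and $p\psi(R(h))=q\psi(h)$.

If $ph+qh'<p/2$, then $h<-qh'/p+\frac12\le-R(h')+1$. Thus $h\le-R(h')$, and $p\psi(h)\le-q\psi(h')$. ∎

**Theorem 2.** *Let $0<p<q$ be coprime, and let $\kappa=\frac q{2(q-p)}$. If (1) has an integer solution, then one can find, in time polynomial in the input size and in $U$, an integer point $z$ with $d_1\le z\le d_2$ that satisfies the rows with pattern $(\pm p,\pm q)$ with tolerance $\lfloor q/2\rfloor$, and the rows with any other pattern $a$ with tolerance $\lfloor\kappa\|a\|\rfloor$.*

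*Proof.* Call the rows with pattern $(\pm p,\pm q)$ *special*, and let $v=\lfloor q/2\rfloor$. By linear programming, find for each $i$ the distribution of a random integer $X_i$ within the bounds on $x_i$, such that:

- the vector $\bar x$ of the means lies in $P$;
- for each special row, on variables $x_i$ and $x_j$ say, some joint distribution of $X_i$ and $X_j$ is supported on pairs satisfying the row.

This program is feasible, because (1) has an integer solution $z^*$. We claim that some integer point $z$ within the bounds has $\|z-\bar x\|_\infty\le\kappa$ and satisfies the special rows with tolerance $v$. These conditions involve at most two variables each, so such a point can then be found by [15, 4]. It has the required tolerance on the other rows because $\bar x\in P$.

For $h\in H$ let $M_i(h)=\mathbb E\,\psi(X_i-h)$, a non-increasing function of $h$. Define the integer $z_i$ by

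$$z_i>h\iff M_i(h)>0,\ \text{ or }\ M_i(h)=0\text{ and }z_i^*>h .$$

The condition on the right is preserved when $h$ decreases. It holds when $h$ is below the lower bound on $x_i$, and fails when $h$ is above the upper bound. So $z_i$ is well defined and respects the bounds. From $M_i(z_i-\frac12)\ge0\ge M_i(z_i+\frac12)$ and Lemma 1 we get $|z_i-\bar x_i|\le\frac12+\frac p{2(q-p)}=\kappa$.

As $\psi$ is odd, negating $X_i$ and $z_i^*$ negates $z_i$. It is thus enough to check an inequality $px_i+qx_j\le b$. Suppose that $pz_i+qz_j\ge b+v+1$, and let $h=z_i-\frac12$ and $h'=z_j-\frac12$. On the support of the joint distribution,

$$p(X_i-h)+q(X_j-h')\le\frac{p+q}2-v-1<\frac p2 .$$

Lemma 1 gives $pM_i(h)+qM_j(h')\le0$. Both terms are non-negative, so both vanish. Then $z_i^*\ge z_i$ and $z^*_j\ge z_j$, and $z^*$ violates the inequality, a contradiction. ∎

## 3 $b_1\le Ax\le b_2$ when some tolerance is smaller

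Rounding up or down, rather than to the nearest integer, can favour one side of a row at the expense of the other. Our lower bounds cover such trade-offs, so we let the two sides have different tolerances.

**Definition 1.** A *type* is a triple $(a,u,v)$ made of a pattern and two non-negative integers. It is *long* if $a$ is long. It is *narrow* if $a$ is primitive and either

- $a$ is long and $u+v\le\|a\|-3$, or
- $a=(a_1,a_2)$ and $u+v\le\max(|a_1|,|a_2|)-2$.

A finite set $\Gamma$ of types is *strict* if it contains a long type and a narrow type, possibly the same one.

A *$\Gamma$-system* is a system (1) in which every row is labelled with a type $(a,u,v)\in\Gamma$ and has pattern $a$. A *near-solution* is an integer point that violates the lower side of each such row by at most $u$, and its upper side by at most $v$. It need not respect the bounds $d_1,d_2$.

### 3.1 Almost additive functions

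We use the following theorem of Hyers [16]. If $S$ is finite and $F:\mathbb Z^S\to\mathbb R$ satisfies $|F(x+x')-F(x)-F(x')|\le C$ for all $x,x'$, then $F$ is everywhere within $C$ of a linear function, namely $\lim_i2^{-i}F(2^ix)$. In particular, if $F$ is also bounded, then $|F|\le C$.

Let $L(a)$ be the least common multiple of $|a_1|,\dots,|a_s|$, and let $\omega(a)$ be the number of distinct primes dividing it.

**Lemma 2.** *Let $a$ be long, $L=L(a)$, $\varphi:\mathbb Z^S\to\mathbb R$ and $y_1,\dots,y_s\in\mathbb Z^S$. Suppose that $\sum_ja_j\varphi(y'_j)$ lies in a fixed interval of length $W$ whenever $\sum_ja_jy'_j=\sum_ja_jy_j$. Then each function*

$$F_j(x)=a_j\big(\varphi(y_j+Lx/a_j)-\varphi(y_j)\big)$$

*satisfies $|F_j(x+x')-F_j(x)-F_j(x')|\le2W$ for all $x,x'$.*

*Proof.* Say $j=1$. The quantity $D(x_1,x_2,x_3)=F_1(x_1)+F_2(x_2)+F_3(x_3)$ lies in a fixed interval of length $W$ when $x_1+x_2+x_3=0$. Moreover

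$$F_1(x+x')-F_1(x)-F_1(x')=D(x+x',-x,-x')-D(x,-x,0)-D(x',0,-x')+D(0,0,0).\qquad∎$$

The *level* of $y\in\mathbb Z^s$ is $ay=\sum_ja_jy_j$. We will need to compare two consecutive levels. This takes some care, since they may use different integers in every position. For $a=(6,10,15)$, for instance, the level determines $y_1$ modulo 5, $y_2$ modulo 3 and $y_3$ modulo 2.

**Lemma 3.** *Let $a$ be long and primitive, let $c\in\mathbb Z$, and let $\varphi:\mathbb Z\to\mathbb R$ be bounded. Suppose that, on each of the levels $c$ and $c+1$, the values $\sum_ja_j\varphi(y_j)$ lie in an interval of length $W$. Then there are $y$ of level $c$ and $y'$ of level $c+1$ with $|\varphi(y_j)-\varphi(y'_j)|\le2W(\omega(a)+1)$ for all $j$.*

*Proof.* Let $L=L(a)$, $\omega=\omega(a)$ and $g_j=\gcd(a_i:i\ne j)$. Each $g_j$ divides $L$. As $a$ is primitive, the $g_j$ are pairwise coprime, and $g_j$ is coprime to $a_j$. Call an integer $x$ *$j$-good* if $a_jx\equiv c$ or $c+1\pmod{g_j}$, and *good* if it is $j$-good for all $j$.

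A $j$-good integer is the $j$-th entry of a vector of level $c$ or $c+1$. Applying Lemma 2 to this vector, and then Hyers' theorem to the bounded function $F_j$, we get

$$|\varphi(x+m)-\varphi(x)|\le2W\quad\text{if $x$ is $j$-good and $m$ is a multiple of $L/a_j$.}\tag{2}$$

We claim that $|\varphi(x)-\varphi(x')|\le2W(\omega+1)$ for any two good integers $x,x'$. Write $L=\pi_1\cdots\pi_\omega$ as a product of powers of distinct primes. Order them so that, for each $j$, those sharing a prime with $g_j$ are consecutive. Let $x_0=x$. For $1\le t\le\omega$, choose $x_t$ congruent to $x'$ modulo $\pi_1\cdots\pi_t$ and to $x$ modulo $\pi_{t+1}\cdots\pi_\omega$.

Given $t\ge1$, pick $j$ such that $\pi_t$ divides $a_j$. Then $x_t-x_{t-1}$ is a multiple of $L/\pi_t$, and hence of $L/a_j$. Since $\pi_t$ is coprime to $g_j$, the primes of $g_j$ come all before $\pi_t$ or all after it. So $x_{t-1}$ is congruent to $x'$ or to $x$ modulo $g_j$, and it is $j$-good. By (2), $|\varphi(x_t)-\varphi(x_{t-1})|\le2W$. Finally, $x_\omega-x'$ is a multiple of $L$, so (2) also gives $|\varphi(x_\omega)-\varphi(x')|\le2W$. This proves the claim.

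It remains to find on both levels a vector with good entries. Choose $h$ with $a_jh\equiv c\pmod{g_j}$ for all $j$. Then $G=\prod_jg_j$ divides $c-h\sum_ja_j$. As $a$ is primitive, some vector $h\mathbf 1+Gw$ with $w\in\mathbb Z^s$ has level $c$, and its entries are good. The same argument applies to $c+1$. ∎

### 3.2 A gap for the slopes of rounding rules

Fix a strict set $\Gamma$. Let $B\subseteq[0,1]^S$ be a non-empty integral polytope. We view $\ell\in\mathbb Z^S$ as a linear form on $B$. A function $f:\mathbb Z^S\to\mathbb Z$ is a *rounding rule* for $B$ if, for all $(a,u,v)\in\Gamma$ and all $\ell_1,\dots,\ell_s\in\mathbb Z^S$,

$$\min_{\xi\in B}\Big(\sum_ja_j\ell_j\Big)\xi-u\ \le\ \sum_ja_jf(\ell_j)\ \le\ \max_{\xi\in B}\Big(\sum_ja_j\ell_j\Big)\xi+v .\tag{3}$$

For example, evaluation at an integer point of $B$ is a rounding rule. Rounding rules play the role of the polymorphisms of [3, 5].

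**Lemma 4.** *For every $k$ there is a constant $C=C(\Gamma,k)$ with the following property. If $|S|\le k$ and $f$ is a rounding rule for $B$, then there is $\alpha\in B$ such that $|f(\ell)-f(0)-\ell\alpha|\le C$ for all $\ell$.*

*Proof.* Let $(a,u,v)\in\Gamma$ be long, and let $W=u+v$ and $L=L(a)$. Put $F(x)=a_1(f(Lx/a_1)-f(0))$. By (3), Lemma 2 applies with all $y_j=0$. So Hyers' theorem gives $\alpha\in\mathbb R^S$ with $|F(x)-Lx\alpha|\le2W$ for all $x\in\mathbb Z^S$.

Compare (3) for the tuple $(Lx/a_1,\ell,0,\dots,0)$ with (3) for the zero tuple. With $w=Lx+a_2\ell$, this gives

$$\min_{\xi\in B}w\xi-W\le F(x)+a_2(f(\ell)-f(0))\le\max_{\xi\in B}w\xi+W .$$

Taking $\ell=0$ and replacing $x$ by large multiples of it, we get $x\alpha\le\max_{\xi\in B}x\xi$ for every integral $x$. Thus $\alpha\in B$.

For arbitrary $\ell$, choose $x$ with $\|w\|_\infty\le L$, so that $|w\xi|\le Lk$ on $B$. Then

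$$a_2\big(f(\ell)-f(0)-\ell\alpha\big)=\big[F(x)+a_2(f(\ell)-f(0))\big]-\big[F(x)-Lx\alpha\big]-w\alpha$$

has absolute value at most $C=2Lk+3W$. ∎

We call $\alpha$ the *slope* of $f$. So far only the long type has been used. The narrow type forbids small slopes, and this is the core of our argument.

**Lemma 5.** *There is a positive integer $Q$, depending only on $\Gamma$, such that every coordinate of the slope of a rounding rule is either $0$ or at least $1/Q$.*

*Proof.* Let $(a,u,v)\in\Gamma$ be narrow, let $r=\|a\|$, and set $Q=r+2r^2(\omega(a)+1)$. Write $r=a^++a^-$, where $a^+$ is the sum of the positive entries of $a$.

Let $\beta=\alpha_i$ be a positive coordinate of the slope of $f$. Put $\theta(x)=f(xe_i)$ for $x\in\mathbb Z$, where $e_i$ is the unit vector. Since $\xi_i\ge0$ on $B$, (3) gives, for all $x\in\mathbb Z^s$,

$$ax\le0\ \Rightarrow\ \sum_ja_j\theta(x_j)\le v,\qquad\qquad ax\ge0\ \Rightarrow\ \sum_ja_j\theta(x_j)\ge-u .\tag{4}$$

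We pass to the inverse of $\theta$. As $\theta(x)-\beta x$ is bounded, $t(y)=\min\{x:\theta(x)\ge y\}$ is defined for every integer $y$, and $\varphi(y)=t(y)-y/\beta$ is bounded. Note that $\theta(t(y))\ge y$ and $\theta(t(y)-1)\le y-1$.

Let $y\in\mathbb Z^s$ and $T(y)=\sum_ja_jt(y_j)$. Take $x_j=t(y_j)$ if $a_j>0$, and $x_j=t(y_j)-1$ if $a_j<0$. Then

$$\sum_ja_j\theta(x_j)\ge ay+a^-\qquad\text{and}\qquad ax=T(y)+a^- .$$

By (4), $ay\ge v+1-a^-$ implies $T(y)>-a^-$. The opposite choice of the $x_j$ gives

$$\sum_ja_j\theta(x_j)\le ay-a^+\qquad\text{and}\qquad ax=T(y)-a^+ ,$$

so $ay\le a^+-u-1$ implies $T(y)<a^+$. With $c=v+1-a^-$, we have shown that

$$c\le ay\le c+(r-u-v-2)\quad\Longrightarrow\quad-a^-<T(y)<a^+ .\tag{5}$$

The interval on the right has length $r$, whatever the value of $\beta$.

*Case 1: $a$ is long.* Here $r-u-v-2\ge1$, so (5) covers the levels $c$ and $c+1$. Since $\sum_ja_j\varphi(y_j)=T(y)-ay/\beta$, Lemma 3 applies with $W=r$. For the vectors $y,y'$ that it provides,

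$$\frac1\beta=T(y')-T(y)-\sum_ja_j\big(\varphi(y'_j)-\varphi(y_j)\big)\le r+2r^2(\omega(a)+1)=Q .$$

*Case 2: $a=(a_1,a_2)$.* As $a$ is narrow, we may assume that $|a_1|=p<q=|a_2|$, with $p$ and $q$ coprime. Here $r-u-v-2\ge p$, so (5) covers the levels $c,\dots,c+p$. Let $\sigma$ be the sign of $a_1$. For $y\in\mathbb Z$, let $R(y)$ be the unique integer with $c\le a_1R(y)+a_2y<c+p$.

We have $R(y+pm)=R(y)+\epsilon qm$ for all integers $m$, where $\epsilon$ is the sign of $-a_1a_2$. Fix $h\ge1$. Then $R^h(y+p^h)=R^h(y)+(\epsilon q)^h$. Therefore $R^h(y+\sigma)-R^h(y)$ has period $p^h$ in $y$, and its sum over a period is $\pm q^h$. On some residue class modulo $p^h$ we thus have

$$|R^h(y+\sigma)-R^h(y)|\ge(q/p)^h .\tag{6}$$

By the Chinese remainder theorem, this class contains a $y$ with $a_1y\equiv c\pmod q$. For this $y$, put $D_j=|t(R^j(y+\sigma))-t(R^j(y))|$.

For a suitable integer $m$, the pairs $(y,m)$ and $(y+\sigma,m)$ have levels $c$ and $c+p$. So (5) gives $pD_0\le r$. Next, apply (5) to the pairs $(R^{j+1}(y),R^j(y))$ and $(R^{j+1}(y+\sigma),R^j(y+\sigma))$. This gives $pD_{j+1}\le qD_j+r$. By induction,

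$$D_h\le\Big(\frac qp\Big)^h\Big(\frac rp+\frac r{q-p}\Big)\le2r\Big(\frac qp\Big)^h .$$

On the other hand, (6) gives $D_h\ge(q/p)^h/\beta-2\sup|\varphi|$. Letting $h$ tend to infinity, we conclude that $1/\beta\le2r\le Q$. ∎

### 3.3 Near-solutions are hard to find

A *$k$-formula* $\Phi$ consists of a finite set $V$, a partition of $V$ into *blocks*, and a family of subsets of $V$ called *clauses*. All blocks and clauses are non-empty and have at most $k$ elements. A *$Q$-transversal* is a subset of $V$ that meets every clause and has at most $Q$ elements in each block.

For a block $S$ let $B_S=\{\xi\in[0,1]^S:\sum_i\xi_i\le1\}$, and for a clause $S$ let $B_S=\{\xi\in[0,1]^S:\sum_i\xi_i\ge1\}$. Let $B(\Phi)\subseteq[0,1]^V$ be defined by all these inequalities. Its integer points are the 1-transversals.

**Lemma 6.** *Let $\Gamma$ be strict, let $Q$ be as in Lemma 5, and fix $k$. From a $k$-formula $\Phi$ one can build in polynomial time a $\Gamma$-system $P(\Phi)$ and an integral matrix $\Lambda$ such that:*

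(i) *the system has at least $|V|$ variables, its numbers of variables and rows are linear in the number of blocks and clauses, and all its data are bounded by a constant;*

(ii) *$\Lambda B(\Phi)\subseteq P(\Phi)$;*

(iii) *if the system has a near-solution, then $\Phi$ has a $Q$-transversal.*

*Proof.* Take $C$ from Lemma 4 and an integer $K>2CQ$. For an integer-valued function $f$ on linear forms, let

$$Z_f=\{i:f(Ke_i)-f(0)>C\}.$$

If $f$ is a rounding rule for $B_S$, then Lemmas 4 and 5 show that $Z_f$ is the support of its slope. The slope lies in $B_S$, so:

$$|Z_f|\le Q\ \text{ if $S$ is a block},\qquad Z_f\neq\emptyset\ \text{ if $S$ is a clause}.\tag{7}$$

We first show that finitely many of the constraints (3) imply (7). More precisely, there is $N\ge K$, depending only on $\Gamma$ and $k$, such that (7) holds whenever $f$ is defined on the forms with $\|\ell\|_\infty\le N$ and satisfies (3) for all tuples of such forms.

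Suppose not. Up to renaming coordinates there are finitely many polytopes $B_S$, so one of them has counterexamples $f_N$ for infinitely many $N$. If the entries of some pattern in $\Gamma$ have non-zero sum, then (3) for the zero tuple bounds $f_N(0)$. Otherwise (3) and $Z_f$ are invariant under adding a constant to $f$, and we may assume $f_N(0)=0$. In both cases, the tuple $(\ell,0,\dots,0)$ then bounds $f_N(\ell)$ independently of $N$. So along a subsequence every value $f_N(\ell)$ is eventually constant. The limit is a rounding rule that violates (7), a contradiction.

We now define the system. Let $\bar s$ be the largest length of a pattern in $\Gamma$. Consider the forms $\ell\in\mathbb Z^V$ with $\|\ell\|_\infty\le N$ whose support lies in a block or in a clause. For each of them introduce $2\bar s$ variables with bounds $\pm kN$, the *copies* of $\ell$.

Take any block or clause $S$, any $(a,u,v)\in\Gamma$, and any forms $\ell_1,\dots,\ell_s$ as above that are supported in $S$. For every choice of distinct variables $x_1,\dots,x_s$ such that $x_j$ is a copy of $\ell_j$, add the row

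$$\min_{\xi\in B_S}\Big(\sum_ja_j\ell_j\Big)\xi\ \le\ \sum_ja_jx_j\ \le\ \max_{\xi\in B_S}\Big(\sum_ja_j\ell_j\Big)\xi$$

with label $(a,u,v)$. Its two sides are integers because $B_S$ is integral. Property (i) is clear. Property (ii) holds for the map $\Lambda$ that sends $\xi$ to the point in which every copy of $\ell$ has value $\ell\xi$.

Given a near-solution, sort the copies of each $\ell$ by value into a lower and an upper half. Let $f(\ell)$ be the largest value in the lower half. For a tuple $\ell_1,\dots,\ell_s$ as above, choose distinct copies, from the upper half when $a_j>0$ and from the lower half when $a_j<0$. The corresponding row gives the upper inequality of (3), and the opposite choice gives the lower one. Hence the restriction of $f$ to each block and each clause satisfies (7), and $Z_f$ is a $Q$-transversal. ∎

It is essential that $Q$ does not depend on $k$. This lets us finish with the usual list decoding argument, as in [3, 5].

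**Theorem 3.** *For every strict $\Gamma$, it is NP-hard to distinguish the $\Gamma$-systems that have an integer solution from those that have no near-solution. This holds even if all the data, including $d_1$ and $d_2$, are bounded by a constant depending only on $\Gamma$.*

*Proof.* An instance of Label Cover over an alphabet $\Sigma$ is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ on each edge $e=(w,w')$. A labelling $\lambda$ of the vertices satisfies $e$ if $\pi_e(\lambda(w))=\lambda(w')$. For every $\varepsilon>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where none satisfies more than an $\varepsilon$ fraction of them [1, 2, 19].

Take $\varepsilon<1/Q^2$ and $k=2|\Sigma|$. Define a $k$-formula $\Phi$ with a block $\{w\}\times\Sigma$ for each vertex $w$. For each edge $e=(w,w')$ and each $T\subseteq\Sigma$, it has the clause

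$$\{(w,\sigma):\pi_e(\sigma)\in T\}\ \cup\ \{(w',\sigma):\sigma\notin T\}.$$

A labelling that satisfies all edges is a 1-transversal, and $\Lambda$ maps it to an integer point of $P(\Phi)$.

Conversely, a near-solution gives a $Q$-transversal, and hence a list $Z_w$ of at most $Q$ labels for each vertex. For each edge, the clause with $T=Z_{w'}$ shows that $\pi_e(Z_w)$ meets $Z_{w'}$. Choosing labels independently and uniformly from the lists then satisfies each edge with probability at least $1/Q^2>\varepsilon$. ∎

### 3.4 When further cuts are of no help

We now give Lemma 6 a formula that is hard for split cuts. The use of a random expanding formula and of partial assignments follows Buresh-Oppenheim et al. [10]. Their half-integral points are not available here, since the support of a half-integral point of $B(\Phi)$ is a 2-transversal. We work with a larger denominator, and control it by a zero-sum argument.

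**Lemma 7.** *For every $Q\ge1$ there are $k$ and $\varepsilon>0$ such that, for all large $\nu$, some $k$-formula $\Phi$ with $\nu$ blocks and $O(\nu)$ clauses has no $Q$-transversal and satisfies $B(\Phi)^{(\lfloor\varepsilon\nu\rfloor)}\ne\emptyset$.*

*Proof.* Let $m=Q+1$, $k=2m+4$, $\Delta=m^{k+1}$ and $\gamma=1/(4e\Delta2^kk^2)$. Take $\nu$ blocks of size $m$ and $\Delta\nu$ independent random clauses. Each clause picks $k$ distinct blocks uniformly, which it is said to *touch*, and a uniform element in each of them.

*The formula.* A $Q$-transversal misses some element of every block. For a fixed choice of one element per block, the probability that no clause consists of chosen elements only is $(1-m^{-k})^{\Delta\nu}\le e^{-m\nu}$. So a $Q$-transversal exists with probability at most $(me^{-m})^\nu<\frac12$.

We also need the following property:

$$\text{any $i\le\gamma\nu$ clauses together touch at least $(k-2)i$ blocks.}\tag{8}$$

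If $i$ given clauses violate it, then at least $2i$ of their $ki$ successive choices of a block repeat an earlier choice. Each does so with conditional probability at most $ki/\nu$. So (8) fails with probability at most

$$\sum_{1\le i\le\gamma\nu}\Big(\frac{e\Delta\nu}i\Big)^i2^{ki}\Big(\frac{ki}\nu\Big)^{2i}\le\sum_{i\ge1}4^{-i}=\frac13 .$$

Fix a formula that satisfies (8) and has no $Q$-transversal. Let $B=B(\Phi)$ and $T=\lfloor(\gamma\nu-1)/m\rfloor$.

*States.* A *state at time $t$* consists of a set $D$ of blocks, one selected element in each block of $D$, and a set $J$ of clauses, such that:

- (s1) each clause in $J$ touches only blocks of $D$ and contains a selected element;
- (s2) each clause outside $J$ touches at most two blocks of $D$;
- (s3) $|J|\le mt$ and $|D|\le mt+(k-3)|J|$.

The *point* of a selection on $D$ has value 1 on the selected elements, 0 on the other elements of these blocks, and $1/m$ elsewhere. By (s1) and (s2), and since $k-2\ge m$, the point of a state lies in $B$.

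We prove by backward induction on $t\le T$ that the point $\xi$ of a state at time $t$ lies in $B^{(T-t)}$. The empty state at time 0 then gives the lemma. The case $t=T$ has just been checked, so let $t<T$, and let $c\in\mathbb Z^V$.

*Making $c\xi$ integral.* Give each block outside $D$ a weight equal to the sum of its entries of $c$. Any $m$ integers contain a non-empty subfamily with sum divisible by $m$. Removing such subfamilies repeatedly, we are left with a set $E$ of fewer than $m$ blocks outside $D$, such that the total weight outside $D\cup E$ is divisible by $m$.

Extend the selection to $E$ in all possible ways. The resulting points $\eta$ have average $\xi$, and each has $c\eta\in\mathbb Z$. It suffices to show that each $\eta$ is a convex combination of points of states at time $t+1$. Indeed, by induction the points $\eta$ then lie in $B^{(T-t-1)}$, so $\xi$ survives all splits with normal $c$, and $c$ is arbitrary.

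*Restoring a state.* Start with $D^*=D\cup E$ and $J^*=J$. While some clause outside $J^*$ touches at least three blocks of $D^*$, add it to $J^*$ and add its blocks to $D^*$. Throughout this process,

$$|D^*|\le m(t+1)+(k-3)|J^*| .$$

The size of $J^*$ never reaches $m(t+1)+1$. Indeed, this number is at most $\gamma\nu$, so (8) would give $|D^*|\ge(k-2)|J^*|$, and hence $|J^*|\le m(t+1)$. Thus the final sets satisfy (s2) and (s3) at time $t+1$.

By (8) and (s2), every non-empty $I\subseteq J^*\setminus J$ touches at least $(k-4)|I|-m\ge m|I|$ blocks outside $D\cup E$. By Hall's theorem, we can assign to each clause of $J^*\setminus J$ a set of $m$ such blocks that it touches, these sets being pairwise disjoint.

For each of these clauses, choose one of its $m$ blocks uniformly, and select the element of the clause there. In each of its other $m-1$ blocks, select a uniform element not in the clause. In all remaining blocks of $D^*\setminus(D\cup E)$, select a uniform element. Every outcome satisfies (s1), and so is a state at time $t+1$. Each element of a block in $D^*\setminus(D\cup E)$ is selected with probability $1/m$. Hence the expected point is $\eta$, as required. ∎

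**Theorem 4.** *For every strict $\Gamma$ there is $\varepsilon>0$ such that, for infinitely many $n$, some $\Gamma$-system $P$ with $n$ variables, $O(n)$ rows and data bounded by a constant has no near-solution, while $P^{(\lfloor\varepsilon n\rfloor)}\neq\emptyset$.*

*Proof.* Apply Lemma 6 to the formulas of Lemma 7, with $Q$ as in Lemma 5. The systems obtained have $n=\Theta(\nu)$ variables and no near-solution.

As $\Lambda$ is integral, every split $(c,c_0)$ in the space of $P(\Phi)$ pulls back to a split $(c\Lambda,c_0)$ in the space of $B(\Phi)$. By induction, $\Lambda B(\Phi)\subseteq P(\Phi)$ therefore gives $\Lambda\big(B(\Phi)^{(t)}\big)\subseteq P(\Phi)^{(t)}$ for all $t$. So $P(\Phi)^{(t)}\ne\emptyset$ for some $t=\Omega(n)$. ∎

### 3.5 Back to the weak Edmonds-Johnson property

For a long primitive pattern $a$, the set $\{(a,v,v)\}$ is strict exactly when $v<\tau(a)$. Theorems 1, 3 and 4 thus give the following.

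**Corollary 1.** *Let $a$ be long and primitive, let $v\ge0$ be an integer, and consider the systems (1) all of whose rows have pattern $a$. The following are equivalent:*

(i) *$v\ge\tau(a)$;*

(ii) *whenever $P'\ne\emptyset$, some integer point satisfies all rows with tolerance $v$;*

(iii) *there is a function $t(n)=o(n)$ such that the same conclusion holds whenever $P^{(t(n))}\neq\emptyset$.*

*If* P ≠ NP, *they are also equivalent to:*

(iv) *such a point can be found in polynomial time whenever (1) has an integer solution.*

In this setting, the single round of CG-cuts used in [6] gives the same worst-case tolerance as any sublinear number of rounds of split cuts and, unless P = NP, as any polynomial algorithm.

For a pattern $a=(\pm p,\pm q)$ with $p<q$ coprime, the type $(a,v,v)$ is narrow exactly when $v<\lfloor q/2\rfloor$. So Theorems 2 and 3 give the second threshold.

**Corollary 2.** *Let $0<p<q$ be coprime. Fix a pattern $a=(\pm p,\pm q)$ and a long pattern $a'$. Consider the systems (1) with these two patterns that have polynomially bounded $U$ and an integer solution. If $v\ge\lfloor q/2\rfloor$, then, for some constant $v'$, one can find in polynomial time an integer point with tolerance $v$ on the rows with pattern $a$ and tolerance $v'$ on the others. If $v<\lfloor q/2\rfloor$, this is NP-hard for every constant $v'$.*

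For instance, the pattern $(100,101)$ has threshold 50 in the sense of Corollary 2, although plain rounding only guarantees 100. The pattern $(100,101,1)$ has threshold 100.

## References

1. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45(3) (1998) 501–555
2. Arora, S., Safra, S.: Probabilistic checking of proofs: a new characterization of NP. J. ACM 45(1) (1998) 70–122
3. Austrin, P., Guruswami, V., Håstad, J.: $(2+\varepsilon)$-Sat is NP-hard. SIAM J. Comput. 46(5) (2017) 1554–1573
4. Bar-Yehuda, R., Rawitz, D.: Efficient algorithms for integer programs with two variables per constraint. Algorithmica 29 (2001) 595–609
5. Barto, L., Bulín, J., Krokhin, A., Opršal, J.: Algebraic approach to promise constraint satisfaction. J. ACM 68(4) (2021). arXiv:1811.00970
6. Bonomo, F., Oriolo, G., Snels, C., Stauffer, G.: Minimum clique cover in claw-free perfect graphs and the weak Edmonds-Johnson property. In: Proc. 16th IPCO. Volume 7801 of Lect. Notes Comput. Sci. (2013) 86–97
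7. Brakensiek, J., Guruswami, V.: An algorithmic blend of LPs and ring equations for promise CSPs. In: Proc. 30th SODA (2019). arXiv:1807.05194
8. Brandts, A., Wrochna, M., Živný, S.: The complexity of promise SAT on non-Boolean domains. ACM Trans. Comput. Theory 13(4) (2021). arXiv:1911.09065
9. Brinkop, H., Chen, H., Chen, L., Jansen, K., Zhang, G.: Approximation algorithms for integer programming with resource augmentation. arXiv:2512.24302
10. Buresh-Oppenheim, J., Galesi, N., Hoory, S., Magen, A., Pitassi, T.: Rank bounds and integrality gaps for cutting planes procedures. Theory Comput. 2 (2006) 65–90
11. Cook, W., Kannan, R., Schrijver, A.: Chvátal closures for mixed integer programming problems. Math. Program. 47 (1990) 155–174
12. Del Pia, A.: The Gerards–Schrijver conjecture on the Edmonds–Johnson property is false. arXiv:2611.28580 (2026)
13. Ficak, M., Kozik, M., Olšák, M., Stankiewicz, S.: Dichotomy for symmetric Boolean PCSPs. In: Proc. 46th ICALP (2019)
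14. Gerards, A., Schrijver, A.: Matrices with the Edmonds-Johnson property. Combinatorica 6(4) (1986) 365–379
15. Hochbaum, D., Megiddo, N., Naor, J., Tamir, A.: Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. Math. Program. 62 (1993) 69–83
16. Hyers, D.: On the stability of the linear functional equation. Proc. Natl. Acad. Sci. USA 27(4) (1941) 222–224
17. Odlyzko, A., Wilf, H.: Functional iteration and the Josephus problem. Glasgow Math. J. 33(2) (1991) 235–240
18. Peis, B.: Structure Analysis of Some Generalizations of Matchings and Matroids under Algorithmic Aspects. PhD thesis, Universität zu Köln (2007)
19. Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27(3) (1998) 763–803
20. Schrijver, A.: Disjoint homotopic paths and trees in a planar graph. Discrete Comput. Geom. 6(1) (1991) 527–574
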